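Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# The Choice of Weights in the Relaxation Method for Convex Inequalities That Have No Strict Solution

This note concerns the speed of Eremin's second relaxation process ([1], Theorem 2) for a consistent system

$$f_j(x)\le 0\qquad (j=1,\dots,m),\tag{1}$$

where the $f_j$ are convex functions on $R^{(n)}$ with locally Lipschitz gradients. The process adds up the violated inequalities with positive weights $c_j$:

$$p_{k+1}=p_k-\alpha_ke_k,\qquad \alpha_k=\frac{\lambda_kd_k}{|e_k|^2},\qquad d_k=\sum_{j\in s_k}c_jf_j(p_k),\qquad e_k=\sum_{j\in s_k}c_j\nabla f_j(p_k).\tag{2}$$

Here $s_k=\{j\mid f_j(p_k)>0\}$, and $p_{k+1}=p_k$ if $s_k$ is empty. We always take $0<\lambda_-\le\lambda_k\le\beta<2$.

The process converges for all weights. We ask whether the weights can change the *order* of convergence, and show that they can. Suppose that (1) has a unique solution and satisfies a quadratic, but no linear, error bound. Suppose also that its Fritz John multiplier is unique up to scale, with $q$ nonzero entries, and that $\beta<2/q$. If the weights agree with the multiplier on its support, accuracy $\varepsilon$ takes $O(\ln^2(1/\varepsilon))$ steps. For all other weights it takes of order $\varepsilon^{-2}$ steps from an open set of starting points. Neither $\ln^2$ nor the threshold $2/q$ can be improved in general. The multiplier need not be known: under the same hypotheses the process can learn it from its own steps.

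**I.** Let $M$ be the solution set, $\rho(x,M)$ the distance to it, and $r_k=\rho(p_k,M)$. Fix a closed ball $B$ that is centred in $M$ and contains $p_0$. The letters $a$ and $C$ denote positive constants that may change from line to line. They may depend on the system, on $B,\lambda_-,\beta$, and on the reference weights introduced below. Besides Farkas' lemma we use Hoffman's theorem ([2]): the distance from $x$ to a nonempty polyhedron $\{Ax\le b\}$ is at most $|(Ax-b)^+|$ times a constant depending only on $A$.

**Lemma 1.** *Let the weights be positive, possibly depending on $k$. If $p_k\notin M$, then $e_k\ne0$, and for every $z$*

$$|p_{k+1}-z|^2\le|p_k-z|^2-\alpha_k\Big[(2-\lambda_k)d_k-2\sum_{j\in s_k}c_jf_j(z)\Big].\tag{3}$$

**Proof.** Convexity gives $(e_k,p_k-z)\ge d_k-\sum_{j\in s_k}c_jf_j(z)$, which is positive for $z\in M$. Now expand the square and use $\alpha_k|e_k|^2=\lambda_kd_k$.

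Thus the distance to each solution never increases, the sequence stays in $B$, and

$$r_{k+1}^2\le r_k^2-(2-\lambda_k)\alpha_kd_k.\tag{4}$$

If $r_k\to0$, the sequence converges to a solution $p'$ with $|p_k-p'|\le2r_k$.

Let $\Lambda$ be the cone of *multipliers*, that is, of vectors $\nu\ge0$ such that $\sum\nu_jf_j\ge0$ on $R^{(n)}$. For any $y\in M$, with $I(y)=\{j\mid f_j(y)=0\}$, convexity shows that

$$\Lambda=\Big\{\nu\ge0\ \Big|\ \nu_j=0\ \text{for } j\notin I(y),\quad \sum\nu_j\nabla f_j(y)=0\Big\}.\tag{5}$$

The cone is nonzero exactly when no point satisfies all of (1) strictly ([3]). We assume from now on that there is no such point.

Let $J$ be the union of the supports of the multipliers, and let $q=|J|$. Fix $\mu\in\Lambda$ with support $J$ and put $\ell=\sum\mu_jf_j$. Choose *reference weights* $\bar c_j>0$, equal to $\mu_j$ on $J$ and arbitrary elsewhere. Put $D=\sum\bar c_jf_j^+$ and $D_k=D(p_k)$. Weights $c_j$ have *deviation* at most $\eta$ if $|c_j/\mu_j-1|\le\eta$ on $J$ and $c_j=\bar c_j$ off $J$.

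Two conditions will be invoked where needed.

$(*)$ For some $\sigma\in(0,1]$, all $\nu\in\Lambda$ and all $x\in B$,
$$\sum_{j\in J}\nu_jf_j(x)\ge\sigma\,\ell(x)\sum_{j\in J}\nu_j/\mu_j .$$

$(**)$ The error bound $\rho(x,M)^\gamma\le CD(x)$ holds on $B$.

If $\Lambda$ is a ray, then $(*)$ holds with $\sigma=1/q$. This covers the system that describes the optimal points of a convex program with a unique Lagrange multiplier. Condition $(*)$ also holds, with some $\sigma$, whenever the $f_j$, $j\in J$, are strongly convex. Indeed, for $y\in M$ its left side is then at least $a|\nu||x-y|^2$, while $\ell(x)\le C|x-y|^2$.

**Lemma 2.** *Assume $(*)$ and let $\tau>0$. There is a constant $H$ such that for every $p\in B$ with $\delta=D(p)>0$ some point $z$ satisfies*

$$|z-p|\le H\delta,\qquad \sum_{j\in J}\mu_j|f_j(z)|\le2\delta,\qquad \sum_{j\in s}\bar c_jf_j(z)\le(1-\sigma+\tau)\delta\quad\text{for every index set } s\ne J.$$

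**Proof.** Fix $y\in M\cap B$, and write $g_j=\nabla f_j(y)$ and $I=I(y)$. We first treat points $p$ near $y$.

If $i\in I\setminus J$, then by (5) the vector $-g_i$ is not a nonnegative combination of the $g_j$, $j\in I$. Hence some $w_i$ satisfies $(g_i,w_i)<0$ and $(g_j,w_i)\le0$ for all $j\in I$. Since $\sum\mu_jg_j=0$, we have $(g_j,w_i)=0$ on $J$. Let $w$ be the sum of the $w_i$, with $w=0$ if $I=J$.

We have $0\le\ell(p)\le\delta$, and therefore $|\mu_jf_j(p)|\le\delta$ on $J$. Consider the following linear inequalities in $\xi$:

$$\mu_j\big[f_j(p)+(g_j,\xi)\big]\ge\sigma\ell(p)\qquad(j\in J).$$

By (5), Farkas' criterion for their solvability is exactly $(*)$ at $x=p$. By Hoffman's theorem they have a solution with $|\xi|\le C\delta$. Put

$$z=p+\xi+t\delta w,\qquad u_j=\bar c_j\big[f_j(p)+(g_j,z-p)\big].$$

The numbers $u_j$, $j\in J$, are at least $\sigma\ell(p)\ge0$, and their sum is $\ell(p)$. For a large $t$ independent of $p$ we have $u_j\le-\delta$ on $I\setminus J$. The same holds off $I$ once $p$ is close to $y$.

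Consequently $\sum_{j\in s}u_j\le0$ if $s\not\subset J$, and $\sum_{j\in s}u_j\le(1-\sigma)\delta$ if $s$ is a proper subset of $J$. As $p\to y$ we have $z\to y$ and $\bar c_jf_j(z)=u_j+o(\delta)$. This proves the assertion near $y$.

Finitely many such neighbourhoods cover $M\cap B$. On the rest of $B$ the number $\delta$ is bounded away from zero, and we take for $z$ the centre of $B$. The lemma is proved.

Call step $i$ *long* if $s_i=J$. The process makes no attempt to reach such steps, but it cannot avoid them unless the residual falls quickly. The proof combines Eremin's device of testing the Fejér inequality at points outside $M$ ([1], Lemma 2) with the step count of the perceptron theorem ([4]).

**Lemma 3 (basic).** *Assume $(*)$ and $\beta<2\sigma$. There are $\eta_0\in(0,\frac12]$, $\theta<1$ and an integer $T$ with the following property. If the weights, which may depend on the step, have deviation at most $\eta_0$, then for every $k$ there is an $i\in[k,k+T]$ such that step $i$ is long or $D_i\le\theta D_k$.*

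**Proof.** Since $\beta<2\sigma$, we can choose $\tau\in(0,1)$ with

$$\kappa=(2-\beta)(1-\tau)^2-2(1-\sigma+2\tau)>0 .$$

Put $\theta=1-\tau$ and $\eta_0=\tau/2$. We may assume $\delta=D_k>0$. Take $z$ from Lemma 2 for $p=p_k$.

Suppose that neither alternative holds at step $i$. Then

$$d_i\ge(1-\eta_0)D_i\ge\theta^2\delta,\qquad \sum_{j\in s_i}c_jf_j(z)\le(1-\sigma+2\tau)\delta.$$

Also $\alpha_i\ge a\delta$, because $|e_i|\le C$. By (3), the step lowers $|p_i-z|^2$ by at least $a\kappa\delta^2$. Since $|p_k-z|^2\le H^2\delta^2$, there are at most $H^2/(a\kappa)$ consecutive such steps starting from $k$. The lemma is proved.

**Lemma 4.** *Under the hypotheses of Lemma 3, let the deviation be at most $\eta\le\eta_0$.*

1) *If $0<\delta\le\frac12$ and $D_i>\delta$ at $N$ consecutive steps, then at least $aN/\ln(1/\delta)-1$ of them are long.*

2) *At a long step, $\alpha_i\ge aD_i/(D_i+\eta^2)$.*

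3) *If no step $i\in[k,l)$ is long, and $|e_i|\ge\frac12$ at these steps, then $\sum_{i=k}^{l}D_i\le CD_k$.*

**Proof.** 1) The function $D$ is bounded on $B$. Repeated use of Lemma 3 therefore puts a long step in every block of $C\ln(1/\delta)$ of these steps.

2) For a fixed small $t>0$ and all $x\in B$ we have $0\le\ell(x-t\nabla\ell(x))\le\ell(x)-\frac t2|\nabla\ell(x)|^2$. Thus

$$|\nabla\ell|^2\le C\ell\quad\text{on } B.\tag{6}$$

At a long step, $D_i=\ell(p_i)$, $d_i\ge D_i/2$ and $|e_i|\le|\nabla\ell(p_i)|+C\eta$. The estimate follows.

3) Here $|p_{i+1}-p_i|\le CD_i$, so $D_{i+1}\le CD_i$. Lemma 3 cuts $[k,l]$ into blocks of at most $T+1$ indices whose initial values of $D$ decrease at least by the factor $\theta$. Summing a geometric series completes the proof.

**II.** In this section the weights are constant.

**Theorem 1.** *Let the sequence (2) be formed under the conditions*

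a) *$(*)$ holds and $\beta<2\sigma$;*

b) *the weights have deviation at most $\eta$, where $\eta\le\eta_0$.*

*Then, for $0<\varepsilon\le\frac12$, we have $D_k\le\varepsilon$ for some*
$$k\le C\big(\varepsilon^{-1}+\eta^2\varepsilon^{-2}\big)\ln(1/\varepsilon).$$
*If also $(**)$ holds with $\gamma\ge2$, then $r_k\le\varepsilon$ for all*
$$k\ge C\big(\varphi(\varepsilon)+\eta^2\varepsilon^{2-2\gamma}\big)\ln(1/\varepsilon),$$
*where $\varphi(\varepsilon)=\varepsilon^{2-\gamma}$ for $\gamma>2$ and $\varphi(\varepsilon)=\ln(1/\varepsilon)$ for $\gamma=2$. The constant $C$ does not depend on $\varepsilon$ or $\eta$.*

**Proof.** Suppose that $D_i>\delta$ at $N$ consecutive steps starting from $k$, where $\delta\le\frac12$. By (4) and Lemma 4, 2), each long step among them lowers $r_i^2$ by at least $a\delta^2/(\delta+\eta^2)$. Lemma 4, 1) now gives

$$N\le C\big[1+r_k^2(\delta^{-1}+\eta^2\delta^{-2})\big]\ln(1/\delta).$$

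For $k=0$ and $\delta=\varepsilon$ this is the first assertion.

For the second, let $\varepsilon\le r<r_0$. The indices with $r<r_i\le2r$ are consecutive, and by $(**)$ we may take $\delta=ar^\gamma$ for them. Their number is therefore at most $C(r^{2-\gamma}+\eta^2r^{2-2\gamma})\ln(1/\varepsilon)$. Summation over $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves the theorem.

**Remark.** The usual argument, which combines (4) with $|e_k|\le C$, gives $\varepsilon^{-2}$ and $\varepsilon^{2-2\gamma}$ steps. The latter is the order known under a Hölder error bound for subgradient methods ([5]) and for cyclic projections ([6]). For $\eta=0$, Theorem 1 gives, up to a logarithm, the orders that one obtains from (4) and (6) for a single smooth function. For a smooth strongly convex function the geometric convergence of this step goes back to Polyak ([7]). The function $\ell$ is familiar from facial reduction ([8]).

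We next show that the choice of weights is forced. Let the solution be unique, say $M=\{0\}$. Put $I=I(0)$, $g_j=\nabla f_j(0)$, and

$$Q=\{x\mid(g_j,x)\le0,\ j\in I\},\qquad \omega=\min_{\varnothing\ne s\subset I}\Big|\sum_{j\in s}c_jg_j\Big|,\qquad V(x)=|x|^2-2\rho(x,Q)^2 .$$

For $j\in I$ and $x\in B$ we have

$$(g_j,x)\le f_j(x)\le(g_j,x)+C|x|^2.\tag{7}$$

Hence $Q\ne\{0\}$ exactly when $(**)$ fails for $\gamma=1$. In that case $\{V>0\}$ is a nonempty open cone.

**Theorem 2.** *Let $M=\{0\}$, $Q\ne\{0\}$ and $\omega>0$. If $|p_0|<a\omega$ and $V(p_0)>0$, then*

$$r_k^{-2}\le V(p_0)^{-1}+Ck/\omega^2\qquad(k\ge0).$$

*The same $a$ and $C$ serve for all weights in a compact set of positive vectors.*

**Proof.** For small $a$ we have $s_k\subset I$ and $|e_k|\ge\omega/2$ whenever $p_k\ne0$. Write $u_k=\rho(p_k,Q)$ and $V_k=V(p_k)$, and suppose that $V_k>0$.

Apply (3) and (7) with $z$ the projection of $p_k$ onto $Q$, for which $|z|\le r_k$. This gives

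$$u_{k+1}^2\le u_k^2-\alpha_k\big[(2-\lambda_k)d_k-Cr_k^2\big].$$

Smoothness and $f_j(0)=0$ on $I$ give $(e_k,p_k)\le d_k+Cr_k^2$, whence

$$r_{k+1}^2\ge r_k^2-\alpha_k\big[(2-\lambda_k)d_k+Cr_k^2\big].$$

Therefore

$$V_{k+1}\ge V_k+\alpha_k\big[(2-\lambda_k)d_k-Cr_k^2\big].$$

If the last bracket is negative, then $d_k\le Cr_k^2$, and so $\alpha_k\le Cr_k^2/\omega^2$. In that case Hoffman's theorem and (7) also give $u_k\le Cd_k\le r_k/2$, so that $r_k^2\le2V_k$.

Whatever the sign of the bracket, we obtain $V_{k+1}\ge V_k(1-CV_k/\omega^2)$. Since $V_k\le a^2\omega^2$, for small $a$ it follows that $V_{k+1}>0$ and $V_{k+1}^{-1}\le V_k^{-1}+2C/\omega^2$. As $r_k^2\ge V_k$, the theorem is proved.

By (5), $\omega=0$ means that the weights, restricted to some nonempty index set, form a multiplier. Theorems 1 and 2 and the usual upper bound thus give a dichotomy.

**Corollary.** *Let the solution be unique, let $\Lambda$ be a ray, let $(**)$ hold with $\gamma=2$ but not with $\gamma=1$, and let $\beta<2/q$. If $(c_j)_{j\in J}$ is proportional to $(\mu_j)_{j\in J}$, then $r_k\le Ce^{-a\sqrt k}$ for every $p_0\in B$. For any other weights, $r_k$ has the exact order $k^{-1/2}$ for a nonempty open set of starting points.*

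**Remark.** The proof of Theorem 2 also applies to Eremin's first process ([1], Theorem 1), with $s_k=\{j_k\}$ and $\omega=\min_{j\in I}|g_j|$. Under the hypotheses on $M$ and $Q$, and if no active gradient vanishes, no rescaling of the $f_j$ gives that process a worst-case order better than $k^{-1/2}$.

**Theorem 3.** *Among systems with a unique solution, a ray of multipliers and a quadratic error bound, the following occur for $c=\mu$ and constant $\lambda_k=\lambda$.*

1) *For every $q\ge2$ and every $\lambda\in(2/q,2)$ with $(q-2)\lambda<2$, there is a system for which $\liminf\sqrt k\,r_k>0$ on a nonempty open set of starting points.*

2) *For $q=2$ and every $\lambda\in(0,1)$, there are a system and a starting point for which $r_k\ge e^{-C\sqrt k}$ for all $k\ge1$.*

**Proof.** 1) Let $b_1,\dots,b_q\in R^{(q-1)}$ be unit vectors with $(b_i,b_j)=-1/(q-1)$ for $i\ne j$. Put $f_j(\xi,t)=(b_j,\xi)+t^2$. Then $M=\{0\}$, $\Lambda$ is spanned by $\mu=(1,\dots,1)$, and $D\ge\max(qt^2,a|\xi|)$.

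For $t>0$ put $\zeta=\xi/t^2$ and $u_j=((b_j,\zeta)+1)/q$, so that $\sum u_j=1$. Suppose that $u_i<0$ and all other $u_j$ are positive. Then $d=qt^2(1-u_i)$ and $e=(-b_i,2(q-1)t)$. For bounded $\zeta$ the step lowers $t$ by $O(t^3)$ and replaces $\zeta$ by $A_i\zeta+O(t^2)$, where

$$A_i\zeta=\zeta+\lambda\big(q-1-(b_i,\zeta)\big)b_i .$$

The map $A_i$ raises $u_i$ by $\lambda(1-u_i)$ and lowers each other $u_j$ by $\lambda(1-u_i)/(q-1)$. Put

$$v=\frac{q\lambda-2}{q(2-\lambda)},\qquad h=\frac{2\lambda}{q(2-\lambda)}=\frac{\lambda(1+v)}{q-1}.$$

The conditions on $\lambda$ say that $0<v<h$. The numbers $u_j=-v+(j-1)h$ have sum 1, so they define a point $\zeta^*$. The first is negative, the others are positive, and $A_1$ shifts them cyclically. Thus $A_1,\dots,A_q$ carry $\zeta^*$ round a cycle with strict sign patterns.

The linear part of $A_i$ fixes the vectors orthogonal to $b_i$ and shortens all others. The $b_i$ span the space, so $A_q\cdots A_1$ is a strict contraction. Choose a small $\tau$, and then a small $t_0$. From the open set $|\zeta-\zeta^*|<\tau$, $0<t<t_0$, the process follows the sign patterns of the cycle and returns to this set after $q$ steps. Hence $t_{k+1}\ge t_k-Ct_k^3$ for all $k$, which proves 1).

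2) Take $f_1=x_1$ and $f_2=(x_1+x_2)^2-x_1$. Then $M=\{0\}$, $\mu=(1,1)$, and $D\ge\max(|x_1|,(x_1+x_2)^2)$. Start from $(0,t_0)$ with small $t_0>0$.

A long step from a point with $x_2=t>0$ has $x_1=O(t^2)$ and $D=O(t^2)$. It leads to the point $(-\lambda t/4,\,(1-\lambda/4)t)+O(t^2)$, where $at\le D\le Ct$.

At every other step $|e_i|\ge\frac12$, and $x_2$ changes by at most $CD_ir_i$. By Lemma 4, 3), the total change of $x_2$ up to the next long step is $O(t^2)$. The same applies before the first long step. The values of $x_2$ at successive long steps therefore satisfy $t_{N+1}=(1-\lambda/4)t_N+O(t_N^2)$.

Convexity gives $D_{i+1}\ge(1-\lambda)D_i$. So the residual needs at least $a\ln(1/t_N)$ steps, and hence at least $aN$ steps, to fall from the order $t_N$ to the order $t_N^2$. At most $C\sqrt k$ of the first $k$ steps are long, and 2) follows.

**III.** We now find the weights without knowing the multiplier. Put $F=\sum f_j^+$, fix an integer $L$, and start with all weights equal to 1. The process runs in *stages*. A stage that starts from $p$ makes steps (2) until $F\le F(p)/2$, but makes at most $L$ of them.

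If it reaches such a point, the next stage starts there with the same weights. Otherwise the stage *fails*. We then form the totals

$$c_j\sum_{i:\ j\in s_i}\alpha_i\qquad(j=1,\dots,m)$$

over its steps, and normalize them to a vector $\nu$ with sum 1. The new weight $c_j$ is $\nu_j$ if $\nu_j\ge L^{-1/4}$, and is 1 otherwise. The next stage starts from $p$ again.

**Lemma 5.** *Let $\Lambda$ be a ray and $\sum\mu_j=1$. There is an $a_0>0$ such that*
$$\Big|\sum\nu_j\nabla f_j(y)\Big|\ge a_0|\nu-\mu|$$
*for every $y\in M\cap B$ and every $\nu\ge0$ with sum 1 supported in $\{j\mid f_j(y)\ge-a_0\}$.*

**Proof.** Otherwise take counterexamples with $a_0\to0$. Along a subsequence, $y\to y^*$ and $(\nu-\mu)/|\nu-\mu|\to\zeta\ne0$. The vector $\zeta$ is supported in $I(y^*)$, is nonnegative off $J$, and has sum 0. Since $\sum\mu_j\nabla f_j=0$ on $M$, we also have $\sum\zeta_j\nabla f_j(y^*)=0$. By (5), for small $t>0$ the vector $\mu+t\zeta$ is a second multiplier with sum 1. This is a contradiction.

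**Theorem 4.** *Suppose that*

a) *$\Lambda$ is a ray;*

b) *$(**)$ holds with $\gamma=2$;*

c) *$\beta<2/q$ (for example, $\lambda_k=\beta=1/m$).*

*There is a constant $C_0$ such that, for $0<\varepsilon\le\frac12$ and $L\ge C_0\ln(1/\varepsilon)$, a point with $F\le\varepsilon$ is reached within $C_0\ln(1/\varepsilon)$ stages.*

In particular, the choice $L=\lceil\ln(1/\varepsilon)\ln\ln(1/\varepsilon)\rceil$ uses no constants of the system, and it takes $O(\ln^2(1/\varepsilon)\ln\ln(1/\varepsilon))$ steps as $\varepsilon\to0$.

**Proof.** Normalize $\sum\mu_j=1$ and take $\bar c_j=1$ off $J$. All points visited lie in $B$. Each successful stage halves $F$, so it suffices to count the failures.

Consider a failed stage $p=p_0,\dots,p_L$ (renumbered) with $\delta=F(p)>\varepsilon$. Assume that its weights are all 1 or have deviation at most $\eta_0$. Then $d_i$, $D_i$ and $F(p_i)$ are comparable, and all are at least $a\delta$.

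Let $A=\sum_{i<L}\alpha_i$. Let $y$ be the solution nearest to $p$, which lies in $B$, and let $r=|p-y|$. By b), $r^2\le C\delta$. By (4), $aA\delta\le r^2$. Also $\alpha_i\ge a\delta$. Hence

$$aL\delta\le A\le C,\qquad r\le C\sqrt{\delta/A}\le C/\sqrt L.\tag{8}$$

Summing (3) with $z=p$ gives $|p_L-p|^2\le CA\delta$. Every $p_i$ is within $r$ of $y$, so

$$\sum_{i<L}\alpha_i\sum_{j\in s_i}c_j\nabla f_j(y)=p-p_L+O(Ar).$$

The sum of the totals is comparable with $A$, and therefore $|\sum\nu_j\nabla f_j(y)|\le C\sqrt{\delta/A}$. Moreover, $\nu_j>0$ implies $f_j(y)\ge-Cr$. For large $L$, Lemma 5 and (8) yield

$$|\nu-\mu|\le C\sqrt{\delta/A}\le C/\sqrt L .$$

For large $L$ the test $\nu_j\ge L^{-1/4}$ thus selects exactly $J$, and the deviation $\eta'$ of the new weights satisfies

$$\eta'\le C\sqrt{\delta/A}\le\eta_0.\tag{9}$$

Our assumption on the weights therefore persists.

Now let the failed stage be any but the first, and let $\eta\le\eta_0$ be the deviation of its weights. Put $N=L/\ln(1/\varepsilon)\ge C_0$. For large $C_0$, Lemma 4, 1) gives at least $aN$ long steps in the stage. Lemma 4, 2) and (8) then give

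$$aN\,\frac{\delta}{\delta+\eta^2}\le A\le C .$$

For large $C_0$ this forces $\eta^2\ge\delta>\varepsilon$. By (9) it also gives $\eta'^2\le C\eta^2/N\le\eta^2/4$.

So every failure after the first requires $\eta>\sqrt\varepsilon$ and at least halves $\eta$. There are $O(\ln(1/\varepsilon))$ failures, and the theorem is proved.

For two inequalities it is enough to normalize the gradients, and the logarithmic loss then disappears.

**Theorem 5.** *Let $m=2$. Let the system be consistent with no strict solution, and let each inequality separately have a strict solution. Form (2) under the conditions*

a) *$c_j=1/|\nabla f_j(p_k)|$ for $j\in s_k$;*

b) *$\beta<1$.*

*Then $\sum_kF(p_k)<\infty$. If $(**)$ holds, then $r_k$ decreases geometrically for $\gamma=2$, and $r_k=O(k^{-1/(\gamma-2)})$ for $\gamma>2$.*

**Proof.** We may assume that no $p_k$ is a solution. The gradient of $f_j$ does not vanish where $f_j\ge0$, so the weights are defined. Since $|e_k|\le2$ and $d_k\ge aF(p_k)$, inequality (4) gives $F(p_k)\to0$. Hence $p_k$ converges to some $y\in M$.

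No multiplier is supported on a single index. By (5), $\Lambda$ is therefore the ray spanned by $\mu_j=1/|\nabla f_j(y)|$, and $\sigma=\frac12$. The deviation of the weights tends to zero, so Lemma 4 applies from some index on. At steps that are not long, $|e_i|=1$.

At a long step $e_i=n_1+n_2$, where $n_j$ are the unit gradients. Put $\Delta=p_{i+1}-p_i$. The elementary inequality $\big|\frac{x}{|x|}+\frac{x'}{|x'|}\big|\le\frac{2|x+x'|}{|x|}$, applied to the vectors $\mu_j\nabla f_j(p_i)$, and (6) give $|e_i|^2\le CD_i$. Thus $|\Delta|^2\ge aD_i$.

Next, $(n_j,e_i)=1+(n_1,n_2)\ge0$, so $f_j(p_{i+1})\le f_j(p_i)+C|\Delta|^2$ for both $j$. With (4) we obtain

$$D_{i+1}\le C|\Delta|^2\le C(r_i^2-r_{i+1}^2).$$

Cut the sequence after each long step and apply Lemma 4, 3) to each piece. For large $k$ this gives

$$S_k:=\sum_{i\ge k}D_i\le C(D_k+r_k^2),$$

which proves summability.

Under $(**)$ we get $S_k\le CD_k^{2/\gamma}$, that is, $S_k-S_{k+1}\ge aS_k^{\gamma/2}$. So $S_k$ decreases geometrically for $\gamma=2$, and $S_k=O(k^{-2/(\gamma-2)})$ for $\gamma>2$. Finally, $kr_{2k}^\gamma\le CS_k$, because $r_k$ is nonincreasing. The theorem is proved.

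**Remark.** Theorem 5 gives geometric convergence, for example, for any two externally tangent ellipsoids. The closest earlier result is that of Arefidamghani et al. ([9]). They proved geometric convergence of the circumcentered-reflection method for an epigraph and a tangent hyperplane, under a growth condition, in a situation where alternating projections are sublinear.

Estimating multipliers by sums of step sizes, as in Theorem 4, is an idea of Shor ([10]). Here the estimates are fed back as weights, and the resulting long steps make the next estimate more accurate.

Other methods also converge quickly on piecewise smooth problems with quadratic growth. The bundle-level method converges geometrically by solving a quadratic program at each step ([11]), and the method of [12] converges nearly geometrically near a regular solution. We claim no advantage over these in the number of gradient evaluations. Our estimates concern the single half-space step (2), with no subproblems and no stored gradients. Their sharpness is established only for $\gamma=2$, and no acceleration is asserted when $(*)$ fails.
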